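# Examples of different learning curves with identical error shell sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the sizes of the error shells of a whole hypothesis class can say about its worst consistent hypothesis. For the 1-dimensional higher order neuron of even degree $d$, we construct classes which match its shell sizes exactly, on every sample of distinct points. One has learning curve $(d/2+1)/(m+1)$ for $m>d/2$, without the neuron's logarithmic factor. Others have, as $d\to\infty$, a phase transition at any prescribed ratio $m/d>1$. Every non-increasing curve below the neuron's limiting curve occurs, up to an arbitrarily small rescaling and an additive $O(d/m)$. When the neuron's leading coefficient is fixed to 1, we prove that the lowest curve compatible with its shell sizes and VC-dimension is exactly $d/(2m+2)$, for $m\ge d/2$.

## 1 Introduction

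Kowalczyk, Szymański, Bartlett and Williamson [10] refine VC-theory by sorting the error patterns on a sample into shells, according to their number of errors. For the higher order neuron they compute the average shell sizes $|H|_i^m$ and obtain a large improvement on the VC-bound. They also approximate these sizes with a single parameter, the order of uniformity, and suggest that such approximations may capture the qualitative shape of learning curves. We ask how far this programme can go if all the numbers $|H|_i^m$ are known exactly and are used in the best possible way.

For the neuron of even degree $d$, the compatible learning curves fill essentially the whole range from order $d/m$ to $(d/2m)\ln(m/d)$, and some have phase transitions (Theorems 5, 6 and 8). For a related family of shell sizes, which includes that of the neuron with leading coefficient 1, we find the lowest compatible curve exactly, given the VC-dimension (Theorems 1 and 5). One example has VC-dimension $D\ge2$ and learning curve $1/(m+1)$. Yet every valid upper bound computed from its shell sizes and VC-dimension is at least $(1-o(1))(D-1)\ln(m/D)/m$ as $m/D\to\infty$.

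Shell decompositions of the union bound are developed in [8, 12]. Vorontsov [15] shows on model families over a fixed finite population that similarity between hypotheses matters along with their error levels. Bartlett, Mendelson and Philips [2] show, for classes of real-valued functions and a given sample size, that projections onto the sample need not determine the performance of the empirical minimizer. Our examples differ in matching a standard binary model exactly, in every shell and at all sample sizes at once. Conditions for a logarithmic factor in the worst case over distributions are given in [6, 7, 16], whereas here the distribution is fixed.

Our starting point is the known fact that the number of supersequences of a binary word, counted by length and weight, depends only on the length and weight of that word (see [1] and its references). Classes defined by forbidden patterns are studied in [3, 9]. We extend this count to adaptive reading orders, which give enough freedom to prescribe the learning curve.

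## 2 Overview of the formalism

We follow the notation of [10], but identify each hypothesis with the set on which it differs from the target. Thus $H$ is a class of subsets of a probability space $(X,\mu)$, with $\emptyset\in H$. For an i.i.d. sample $\vec x\in X^m$ let

$$\epsilon_H^{max}(\vec x)=\sup\{\mu(h): h\in H,\ h\text{ contains no }x_i\},\qquad \epsilon_H^{av}(m)=E[\epsilon_H^{max}].$$

The non-increasing function $\epsilon^{av}_H$ is the *learning curve*. The *pattern* of $h$ on $\vec x$ is the binary word recording which $x_i$ lie in $h$. We write $|H|_i^m$ for the expected number of distinct patterns with $i$ ones. We assume the usual measurability conditions. They hold for our examples, which are Borel families with finitely many real parameters.

We use three standard facts. Let $\Phi(D,n)=\sum_{j\le D}\binom nj$, so that $\Phi(D,n)\le(en/D)^D$ for $n\ge D\ge1$.

* A class of VC-dimension at most $D$ has at most $\Phi(D,n)$ patterns on $n$ points (Sauer's lemma [13]).
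* If equality holds and $D\ge1$, any two patterns are joined by a sequence of single-bit changes which stays among the patterns and has length equal to their Hamming distance [4, 11].
* Empirical measures converge to $\mu$ uniformly over a class of finite VC-dimension, almost surely [14].

A *table* is an array $N(a,b)$, $a,b\geq0$. We say that $H$ has table $N$ *on average* if $|H|_i^m=N(i,m-i)$ for all $m$ and $i$. A *realization* of $N$ is a class on $[0,1]$, with the uniform distribution, which has exactly $N(a,b)$ patterns with $a$ ones on **every** set of $a+b$ distinct points. All realizations of a table have the same VC-dimension, growth function and VC-entropy. They also satisfy the same $\omega$-uniformity bounds [10, Eqn. 8].

We describe tables by their generating functions $\sum N(a,b)u^av^b$. The words of the form $0\cdots01$, those of the form $1\cdots10$, and all words are counted respectively by

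$$A=\frac u{1-v},\qquad B=\frac v{1-u},\qquad W=\frac1{1-u-v}.$$

For integers $1\le q\le k$ define

$$N_{k,q}:\quad (1-A^{k+1}B^q)W,\qquad\qquad N_k^\pm:\quad \bigl(1-A^kB^k(uB+vA)\bigr)W. \tag{1}$$

Greedy matching shows that $N_{k,q}$ counts the words which avoid, as a subsequence, any one fixed word with $k+1$ ones and $q$ zeros. The table $N_k^\pm$ counts the words with at most $2k$ changes of symbol, since $uB+vA$ counts the words that end at their first change. Setting $u=v$ gives

$$(1-A^{D+1})W=\sum_{j=0}^D\frac{u^j}{(1-u)^{j+1}}=\sum_m\Phi(D,m)u^m. \tag{2}$$

In particular $N_{k,q}$ counts $\Phi(k+q,m)$ words of length $m$. Unless stated otherwise, $\alpha=m/k$.

**Theorem 1** *(i) If $H$ has table $N_{k,q}$ or $N_k^\pm$ on average, then for $m>k$ and $L=\lceil\ln\alpha\rceil$,*

$$\epsilon_H^{av}(m)\le\frac L\alpha\,\bigl(e^3L^{3/2}\bigr)^{1/L}. \tag{3}$$

*The right side is $(1+o(1))\ln\alpha/\alpha$ as $\alpha\to\infty$.*

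*(ii) If $H$ has table $N_{k,q}$ on average and VC-dimension $k+q$, then for $m\ge q$,*

$$\epsilon_H^{av}(m)\ge\frac q{m+1}. \tag{4}$$

**Proof.** (i) We use a moment form of the ghost sample argument behind [10, Theorem 2]. Given $\vec x$, a further $a$ random points all lie in some consistent hypothesis with probability at least $\epsilon_H^{max}(\vec x)^a$. Jensen's inequality and exchangeability give

$$\epsilon_H^{av}(m)^a\le N(a,m)\Big/\binom{m+a}a.$$

The word avoided in $N_{k,q}$ can be chosen as a subsequence of $(01)^{k+1}$. Hence both tables count words with at most $k$ adjacent pairs $01$. Given its numbers of ones and zeros, a word is determined by which ones and which zeros belong to these pairs. So for $a=kL$,

$$N(a,m)\le\Phi(k,a)\Phi(k,m)\le(e^2L\alpha)^k.$$

Also $\binom{m+a}a\ge m^a/a!\ge(em/a)^a/(e\sqrt a)$. Now (3) follows from $\alpha^{1/L}\le e$ and $(e\sqrt a)^{1/a}\le(e\sqrt L)^{1/L}$.

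(ii) Draw $n>\max(m,k+q)$ points, and regard their patterns as a family $\mathcal C$ of subsets of $[n]$. By (2) and Sauer's lemma, $|\mathcal C|=\Phi(k+q,n)$ almost surely. Since $N_{k,q}(a,b)=\binom{a+b}a$ for $b<q$, almost surely $\mathcal C$ also contains every set whose complement has fewer than $q$ elements.

For $S\subset[n]$ let $c_S$ be a largest member of $\mathcal C$ disjoint from $S$. Let $|S|=m+1$, and put

$$Y=\{y\notin c_S: c_S\cup\{y\}\in\mathcal C\}.$$

Maximality gives $Y\subset S$. If $|Y|<q$, then $[n]\setminus Y$ belongs to $\mathcal C$ and properly contains $c_S$. The first step of a shortest path from $c_S$ to it adds an element outside $Y$, which is impossible. Thus $|Y|\ge q$.

For $y\in Y$ we have $|c_{S\setminus\{y\}}|>|c_S|$, so $y\in c_{S\setminus\{y\}}$. Double counting, as in the sampling lemma of [5], yields

$$\binom nm^{-1}\sum_{|S'|=m}\frac{|c_{S'}|}{n-m}\ge\frac q{m+1}.$$

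The left side has the same expectation as the largest empirical error, on the last $n-m$ points, of a hypothesis consistent with the first $m$. By uniform convergence this expectation tends to $\epsilon_H^{av}(m)$ as $n\to\infty$. $\Box$

We next construct a large family of realizations. A *span* assigns a Borel set $\langle Z\rangle\subset[0,1]$ to each finite $Z\subset[0,1]$. Writing $Y_{>x}=Y\cap(x,1]$ and $\operatorname{ex}Y=\{y\in Y:y\notin\langle Y_{>y}\rangle\}$, we require:

* **(S1)** $\langle\emptyset\rangle=\emptyset$ and $Z\subset\langle Z\rangle$. If $Y\subset\langle Z\rangle$, then $\langle Y\rangle\subset\langle Z\rangle$.
* **(S2)** If $x\in\langle Z\rangle\setminus Z$, then $x\in\langle Z_{>x}\rangle$.
* **(S3)** If $Y\subset\langle Z\rangle$, then $|\operatorname{ex}Y|\le|Z|$.

Deleting any points of $Z\setminus\operatorname{ex}Z$ does not change $\langle Z\rangle$: delete them from left to right and apply (S1).

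The letter $I$ always denotes the empty set or an interval $[0,r]$. For $j\ge0$ let $F_j$ consist of all sets of the two types

$$Z\cup(\langle Z\rangle\cap I)\qquad\text{and}\qquad\langle Z\rangle\cup I,\qquad\text{with }|Z|\le j. \tag{5}$$

**Lemma 2** *Every set $Y$ of $j+2$ points has an element $y$ such that each $f\in F_j$ containing $Y\setminus\{y\}$ also contains $y$.*

**Proof.** Let $y$ be the leftmost point of $Y\setminus\operatorname{ex}Y$, or of $Y$ if $\operatorname{ex}Y=Y$. Suppose that $f$ is as in (5) and $f\cap Y=Y\setminus\{y\}$. Then $Y_{>y}\subset\langle Z\rangle$. This is immediate for the first type, and follows from $y\notin I$ for the second.

If $\operatorname{ex}Y=Y$, then $|\operatorname{ex}(Y_{>y})|=j+1$, contradicting (S3).

Otherwise $y\in\langle Y_{>y}\rangle\subset\langle Z\rangle$. So $f$ is of the first type, $Y\subset\langle Z\rangle$, and $y\notin I$. It follows that $Y_{>y}\subset Z$. Hence $Y'=Y_{>y}\setminus\operatorname{ex}Y$ is contained in $Z\setminus\operatorname{ex}Z$, and $Y\subset\langle Z\setminus Y'\rangle$. Now (S3) gives $|Z|\ge|\operatorname{ex}Y|+|Y'|=j+1$, a contradiction. $\Box$

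Let $F'_k$ consist of the members of $F_{k-1}$ with at most one point removed. For a finite set $Q$ put $J_Q=[\min Q,1]$, with $J_\emptyset=\emptyset$. For any class $F$ let

$$F^{[q]}=\{(f\cup J_Q)\setminus Q: f\in F,\ |Q|\le q-1\}.$$

We shall use the following observation.

**(∗)** If $h=(f\cup J_Q)\setminus Q\in F^{[q]}$ misses a set $Q^*$ of $q-1$ points, then $J_Q\subset J_{Q^*}$. In particular, $h$ agrees with $f$ outside $J_{Q^*}$.

Indeed, otherwise $Q$ would contain both $Q^*$ and the further point $\min Q$.

**Theorem 3** *For every span, $G_{k,q}=F_k^{[q]}$ is a realization of $N_{k,q}$, and $G_k^\pm=(F_k\cup F'_k)^{[k]}$ is a realization of $N_k^\pm$.*

**Proof.** By Lemma 2, $F_k$ shatters no set $Y$ of $k+2$ points. Neither does $F'_k$. To see this, apply the lemma with $j=k-1$ to any $k+1$ points of $Y$, obtaining $y_1$, and then to $Y\setminus\{y_1\}$, obtaining $y_2$. A member of $F_{k-1}$ containing $Y\setminus\{y_1,y_2\}$ contains all of $Y$, so no member of $F_k'$ cuts out $Y\setminus\{y_1,y_2\}$.

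Given $k+q+1$ points, apply (∗) with $Q^*$ the rightmost $q-1$ of them. This shows that $F_k^{[q]}$ and $(F'_k)^{[q]}$ have VC-dimension at most $k+q$.

Fix a set $S$ of $m$ points. We read the bits of a word $\xi\in\{0,1\}^S$ in the following order, ending whenever all bits have been read.

1. Read from right to left until $q-1$ zeros have appeared. Let $Q$ be their positions and $S'=S\setminus J_Q$.
2. Start with $Z=\emptyset$ and pass through $S'$ from right to left. Skip a point if it lies in the current $\langle Z\rangle$. Otherwise read it, and add it to $Z$ if its bit is 1. If necessary, make a second right-to-left pass, reading the skipped points and again adding the ones to $Z$. This step stops as soon as $|Z|=k$.
3. Read the remaining points of $\langle Z\rangle$ from left to right, and then all other remaining points from left to right.

Each position is chosen using only bits already read. Listing the bits in reading order is therefore a bijection onto $\{0,1\}^m$ which preserves the number of ones.

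Let $\tau$ be the possibly empty word read in step 3. The words $\xi$ for which $\tau$ contains the subsequence $01$, the subsequence $00$, or both, are counted respectively by

$$B^{q-1}A^k\,BAW,\qquad B^{q-1}A^k\,B^2W,\qquad B^{q-1}A^k\,B(uB+vA)W. \tag{6}$$

We claim that $\xi$ is a pattern of $F_k^{[q]}$ if and only if $\tau$ avoids $01$, and of $(F'_k)^{[q]}$ if and only if $\tau$ avoids $00$. Comparing (6) with (1) then proves the theorem. By (2), each avoidance condition holds for exactly $\Phi(k+q,m)$ words. By Sauer's lemma it therefore suffices to prove the two "if" statements.

If $\xi$ has fewer than $q-1$ zeros, take $f=[0,1]$ and let $Q$ be the set of zeros. Otherwise we need only produce $\xi$ on $S'$ by a member of $F_k$, respectively $F'_k$. If step 2 ends with $|Z|<k$, the set $Z\in F_{k-1}$ does this.

Suppose then that $|Z|=k$. Let $z$ be the last point added to $Z$, let $Z^-=Z\setminus\{z\}$, and let $U$ be the set read in step 3. The ones in $S'\setminus U$ are exactly $Z$.

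If $z$ was added in the first pass, then $z=\min Z$, and (S2) gives

$$Z\cup U=S'\cap(\langle Z^-\rangle\cup[0,z])=S'\cap(\langle Z\rangle\cup[0,z]).$$

If $z$ was added in the second pass, then $\langle Z^-\rangle=\langle Z\rangle$, and (S2) gives

$$Z\cup U=S'\cap\bigl(Z^-\cup(\langle Z^-\rangle\cap[0,z])\bigr).$$

In both cases $Z\cup U$ is cut out of $S'$ by a member of $F_{k-1}$. If $\tau$ avoids $00$, it has at most one zero, so a member of $F'_k$ produces $\xi$ on $S'$.

If $\tau$ avoids $01$, its ones form an initial part of the order in step 3. By the displayed formulas, the ones of $\xi$ in $S'$ are then cut out by $Z\cup(\langle Z\rangle\cap I)$ or by $\langle Z\rangle\cup I$, for some $I\subset[0,z]$. The second type is used when the initial part extends beyond $\langle Z\rangle$, which can happen only in the first case. Both sets belong to $F_k$. $\Box$

To estimate the learning curves of these classes, call a set *free* if it contains no sample point, and define

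$$\begin{aligned}
\Gamma_0&=\sup\{\mu(\langle Z\rangle):|Z|\le k,\ \langle Z\rangle\text{ is free}\},\\
\Gamma_1&=\sup\{\mu(\langle Z\rangle\cap I):|Z|\le k,\ I\subset[0,\tfrac12],\ \langle Z\rangle\cap I\text{ contains at most one sample point}\}.
\end{aligned}$$

**Lemma 4** *Suppose that $\langle Z\rangle\setminus Z\subset[0,\frac12]$ for all $Z$. Let $G$ be $G_{k,q}$ or $G_k^\pm$, with $q=k$ in the latter case. Then $\epsilon_G^{max}\ge\Gamma_0$. Moreover, for $\alpha>2$ and $\beta=2\exp(-2m(\frac12-\frac1\alpha)^2)$,*

$$E\Gamma_0-\beta\ \le\ \epsilon_G^{av}(m)-\frac{q-1}{m+1}\ \le\ E\Gamma_1+\frac2{m+1}+\beta. \tag{7}$$

**Proof.** The first statement holds because $\langle Z\rangle\in G$ when $|Z|\le k$.

By Hoeffding's inequality, with probability at least $1-\beta$ each half of $[0,1]$ contains more than $k$ sample points. Assume this. Let $Q^*$ be the rightmost $q-1$ sample points, so that $J_{Q^*}\subset(\frac12,1]$. The hypotheses $(\langle Z\rangle\cup J_{Q^*})\setminus Q^*$ show that $\epsilon_G^{max}\ge\Gamma_0+\mu(J_{Q^*})$.

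Conversely, by (∗) a consistent hypothesis agrees outside $J_{Q^*}$, except at one point at most, with some $f\in F_k$. This $f$ contains at most one sample point of $[0,\frac12]$. For either type in (5) we get $\mu(f)\le\Gamma_1+x_{(2)}$, where $x_{(i)}$ is the $i$th smallest sample point. Hence $\epsilon_G^{max}\le\mu(J_{Q^*})+\Gamma_1+x_{(2)}$.

Take expectations, using that each of the $m+1$ spacings has mean $1/(m+1)$. $\Box$

## 3 Examples of learning curves

We first recall the neuron, and then apply Theorem 3 to three spans.

### 3.1 The higher order neuron

The neuron of [10], with degree $d=2k$ and constant target 1, has error sets $\{x\in[0,1]:p(x)<0\}$, where $\deg p\le2k$. Its patterns are the words with at most $2k$ changes of symbol, so it realizes $N_k^\pm$. If $p$ is required to be monic of degree $2k$, the patterns are the words avoiding $(10)^k1$. This *monic neuron* realizes $N_{k,k}$.

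The worst consistent hypothesis of the monic neuron covers the $k$ largest spacings. For $m\ge k$ its learning curve is therefore

$$\frac k{m+1}\Bigl(1+\sum_{j=k+1}^{m+1}\frac1j\Bigr). \tag{8}$$

The curve of the full neuron lies between (8) and the same expression with $k+1$ in place of $k$ [10, Eqns. 17, 18]. As $k\to\infty$ with $m/k\to\alpha>1$, both tend to the smooth curve

$$\phi_*(\alpha)=\frac{1+\ln\alpha}\alpha.$$

### 3.2 Thresholds with exceptions

**Theorem 5** *There is a realization of $N_{k,q}$ with learning curve $q/(m+1)$ for all $m\ge q$. There is a realization of $N_k^\pm$ with learning curve $(k+1)/(m+1)$ for all $m\ge k+1$.*

**Proof.** Take $\langle Z\rangle=Z$, which satisfies (S1)–(S3). Up to finitely many points, every hypothesis has the form $I\cup J_Q$. Let $Q^*$ be the rightmost $q-1$ sample points. By (∗), consistency forces $J_Q\subset J_{Q^*}$. It also forces $I\subset[0,x_{(1)})$ in $G_{k,q}$, and $I\subset[0,x_{(2)})$ in $G_k^\pm$, where one more point may be removed.

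These limits can be approached simultaneously. So $\epsilon^{max}$ is a sum of $q$ fixed spacings in the first case, and of $k+1$ in the second. $\Box$

Thus (4) is sharp at every $m\ge q$. For the degree $d=20$ plotted in [10] and $m=250$, the neuron's expected error exceeds $0.16$. The realization of $N_{10}^\pm$ above has the same shell sizes and expected error below $0.044$.

### 3.3 Forests with a prescribed learning curve

**Theorem 6** *For each $0<\eta<1$ there is a constant $C_\eta$ with the following property. Let $\phi$ be any non-increasing function on $[1,\infty)$ with $0\le\phi\le\phi_*$. Then each of the tables $N_{k,q}$ and $N_k^\pm$ has a realization $G$ such that, for all $m\ge2k$,*

$$(1-\eta)\,\phi\bigl((1+\eta)\alpha\bigr)-\frac{C_\eta}\alpha\ \le\ \epsilon_G^{av}(m)\ \le\ \phi\Bigl(\frac\alpha{1+\eta}\Bigr)+\frac{C_\eta}\alpha. \tag{9}$$

**Proof.** We attach to a trunk one family of binary trees for each scale of sample size. Each family has long free paths below its own scale and contributes little above it.

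*Construction.* Put $\delta=\eta/3$, $\rho=1+\delta$ and $p=2^{-1/\sqrt\rho}>\frac12$. A branching process with $\mathrm{Bin}(2,p)$ offspring survives with some probability $\theta>0$. Choose an integer $K$ with $(1-p\theta)^K\le\delta$. Put $\alpha_j=\rho^j$, and choose $j_0$ with

$$\sum_{j\ge j_0}eK\alpha_j^{-\delta}\le\tfrac14.$$

These choices depend only on $\eta$, and they force $\alpha_{j_0}\ge4$. For $j\ge j_0$ set

$$\ell_j=\frac{\ln2}{\alpha_j},\qquad n_j=\Bigl\lfloor\frac{(1-\delta)\phi(\alpha_j)}{\ell_j}\Bigr\rfloor.$$

Build a rooted metric tree $T$, starting from a trunk of length $\frac14$. For each $j\ge j_0$ attach *bush $j$* to the trunk at distance $\delta/\alpha_j$ from the root. This bush has $n_j$ levels of edges of length $\ell_j$, and is empty if $n_j=0$. Its first level has $K$ edges, and each edge before the last level has two children.

Since $\phi\le\phi_*$, bush $j$ has total length at most $K2^{n_j}\ell_j\le eK\alpha_j^{-\delta}$. So $T$ has total length at most $\frac12$.

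Take $k$ copies of $T$, each scaled by $1/k$. Lay out their edges in $(0,\frac12]$ as disjoint intervals, open on the left and closed on the right. In each copy put the trunk first, and then the bushes in turn, level by level, so that paths from the root run from left to right.

Let $P(x)$ be the path from the root of the relevant copy to $x$, with $P(x)=\{x\}$ for points on no edge. Define $\langle Z\rangle=\bigcup_{z\in Z}P(z)$. Properties (S1) and (S2) are immediate. Property (S3) holds because each path contains at most one point of $\operatorname{ex}Y$. Let $G$ be the realization given by Theorem 3.

Below, implied constants depend only on $\eta$. By taking $C_\eta\ge\alpha_{j_0}$ we may assume $\alpha\ge\alpha_{j_0}$.

*Lower bound.* Choose $j$ with $\rho\alpha\le\alpha_j<\rho^2\alpha$. Draw a sample whose size $M$ is Poisson with mean $\sqrt\rho\,m$, so that disjoint sets are free independently. In each copy, an edge of bush $j$ is free with probability $2^{-\sqrt\rho\,\alpha/\alpha_j}\ge p$. The part of the trunk leading to that bush is free with probability at least $1-\delta$.

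Hence each copy has a free root path of length at least $n_j\ell_j/k$ with probability at least $(1-\delta)^2$. Taking one such path from each copy that has one, and using $\epsilon_G^{max}\ge\Gamma_0$ and $\rho^2\le1+\eta$, we get

$$E\,\epsilon_G^{av}(M)\ge(1-\delta)^2n_j\ell_j\ge(1-\eta)\,\phi((1+\eta)\alpha)-1/\alpha.$$

By monotonicity the left side is at most $\epsilon_G^{av}(m)+\Pr(M<m)$. Chebyshev's inequality gives $\Pr(M<m)=O(1/m)=O(1/\alpha)$.

*Upper bound.* Return to a sample of size $m$, and consider a set $\langle Z\rangle\cap I$ in the definition of $\Gamma_1$. It is covered by $k$ root paths, each entering at most one bush. The bushes with $\alpha_j>\alpha/\rho$ therefore contribute at most $\phi(\alpha/\rho)$ to its measure.

Call $x$ *accessible* if $P(x)$ contains at most one sample point. Every point of our set is accessible, so it remains to bound the accessible measure in the trunks and the other bushes.

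Put $\lambda=1-\rho^{-1/2}$ and $\gamma=\alpha/\sqrt\rho$. For a point at depth $r$ in $T$, the number $R$ of sample points on its scaled path is $\mathrm{Bin}(m,r/k)$. Thus

$$\Pr(R\le1)\le E\lambda^{R-1}\le\lambda^{-1}e^{-\gamma r}.$$

Bush $j$ has at most $Ke^{\alpha_js}$ points at distance $s$ from its attachment point. Integrating over the $k$ scaled copies gives

$$E\Gamma_1\le\phi(\alpha/\rho)+\frac1{\lambda\gamma}+\sum_{j:\ \alpha_j\le\alpha/\rho}\frac{Ke^{-\delta\gamma/\alpha_j}}{\lambda(\gamma-\alpha_j)}.$$

In the sum, $\gamma-\alpha_j\ge\lambda\gamma$. The ratios $\gamma/\alpha_j$ exceed 1 and form a geometric progression, so the exponentials add up to at most $\sum_{i\ge0}e^{-\delta\rho^i}<\infty$. Hence $E\Gamma_1\le\phi(\alpha/\rho)+O(1/\alpha)$. Lemma 4, with $q\le k$ and $\beta\le2e^{-m/8}$, completes the proof. $\Box$

**Corollary 7** *For each table in (1), the supremum of $\epsilon_H^{av}(m)$ over its realizations is $(1+o(1))\ln\alpha/\alpha$ as $\alpha\to\infty$, uniformly in $k$ and $q$. Hence any valid upper bound depending only on $m$, the table and the VC-dimension exceeds the learning curve of some realization of $N_{k,q}$ by a factor of at least $(1-o(1))(k/q)\ln\alpha$.*

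**Proof.** Use (3) for the upper estimate. For the lower estimate use Theorem 6 with $\phi=\phi_*$ and arbitrarily small $\eta$. Then compare with Theorem 5. $\Box$

The case $q=1$, $k=D-1$ is the example mentioned in the introduction.

### 3.4 Linear spans with a phase transition

The additive term in (9) hides the behavior at small $\alpha$. The next example has a discontinuity in that range as well.

**Theorem 8** *For every $\alpha_c>2$ there are realizations $G_k$ of $N_k^\pm$, and likewise of $N_{k,k}$, such that for each fixed $\alpha$,*

$$\liminf_{k\to\infty}\epsilon_{G_k}^{av}(\lfloor\alpha k\rfloor)\ge\frac1\alpha+\frac1{2\alpha_c}\qquad(2<\alpha<\alpha_c),$$

$$\limsup_{k\to\infty}\epsilon_{G_k}^{av}(\lfloor\alpha k\rfloor)\le\frac1\alpha+\frac1{4\alpha_c}\qquad(\alpha>\alpha_c).$$

**Proof.** Put $n=\lceil\sqrt k\rceil$ and $g=n/(\alpha_ck)$. Call $(0,g]$ the *gate* and $(g,g+1/\alpha_c]$ the *body*. We may take $k$ so large that their union $\Omega$ lies in $[0,\frac12]$.

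Divide the body into equal intervals, one labelled by each nonzero vector of $\mathbf F_2^k$. Divide the gate likewise, using the nonzero vectors of a fixed $n$-dimensional subspace $V_0$. All intervals are closed on the right. Writing $w(x)$ for the label of $x$, define

$$\langle Z\rangle=Z\cup\bigl\{x\in\Omega:\ w(x)\in\operatorname{lin}\{w(z):z\in Z\cap\Omega,\ z\ge x\}\bigr\}.$$

Properties (S1) and (S2) follow from the definition. For (S3), let $Y\subset\langle Z\rangle$. Then $Y\setminus\Omega\subset Z\setminus\Omega$, while the points of $\operatorname{ex}Y\cap\Omega$ have linearly independent labels in $\operatorname{lin}w(Z\cap\Omega)$. Let $G_k$ be given by Theorem 3.

For a subspace $V$, the set $w^{-1}(V)$ equals $\langle Y\rangle$, where $Y$ consists of the right endpoints of the intervals with labels in $V$. It therefore also equals $\langle\operatorname{ex}Y\rangle$, and $|\operatorname{ex}Y|\le k$.

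Let $M_1$ and $M_2$ count the sample points in the gate and the body. Both $M_1/n$ and $M_2/k$ tend to $\alpha/\alpha_c$ in probability. Given these counts, the labels are independent and uniform on their respective ranges.

Suppose $\alpha<\alpha_c$. Exposing the labels one at a time, gate first, shows that they are linearly dependent with conditional probability at most $2^{M_1-n}+2^{M_1+M_2-k}$. This tends to 0 in probability. When they are linearly independent, some linear functional equals 1 on all of them. Its kernel $V$ gives a free set $w^{-1}(V)$ of measure at least $1/(2\alpha_c)-o(1)$. Thus $E\Gamma_0\ge1/(2\alpha_c)-o(1)$.

Suppose $\alpha>\alpha_c$. The conditional probability that some hyperplane of $V_0$ contains the labels of at most one sample point in the gate is at most

$$2^nM_1\Bigl(\frac{2^{n-1}}{2^n-1}\Bigr)^{M_1-1}\qquad(M_1\ge1).$$

This also tends to 0 in probability. Assume there is no such hyperplane, and consider a set $\langle Z\rangle\cap I$ in the definition of $\Gamma_1$. If $I$ does not contain the gate, its measure is at most $g$.

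Otherwise let $V$ be spanned by the labels of the points of $Z$ in the body. Our set contains every gate point with label in $V$, so $V$ contains no hyperplane of $V_0$. Hence $V$ has codimension at least 2 in $\mathbf F_2^k$. The part of our set in the body lies in $w^{-1}(V)$, so its total measure is at most $g+1/(4\alpha_c)$. Thus $E\Gamma_1\le1/(4\alpha_c)+o(1)$.

Both claims now follow from Lemma 4 with $q=k$. $\Box$

### 3.5 Finite classes

Some of our hypotheses differ only on sets of measure zero. The examples do not depend on this feature.

**Proposition 9** *Let $G$ realize a table $N$ from (1), and let $G^{(n)}$ be its restriction to $n$ distinct points, with the uniform distribution on them. The number of hypotheses of $G^{(n)}$ with each true error, and all the averages $|G^{(n)}|_i^m$, depend on $G$ and the points only through $N$ and $n$. The points can be chosen so that $\epsilon^{av}_{G^{(n)}}(m)\to\epsilon^{av}_G(m)$ as $n\to\infty$, for every $m$.*

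**Proof.** Exactly $N(a,n-a)$ hypotheses have error $a/n$. Fix a word of length $m$ and condition on which sample entries coincide. Either the word gives conflicting bits to equal entries, or it assigns $a$ ones and $b$ zeros to $a+b$ exchangeable distinct points. In the latter case it is a pattern with probability $N(a,b)/\binom{a+b}a$. This proves the first claim.

For the second, take the first $n$ terms of an i.i.d. uniform sequence, with empirical measure $\mu_n$. Then $\epsilon^{av}_{G^{(n)}}(m)$ is within $\sup_{h\in G}|\mu_n(h)-\mu(h)|$ of $\int\epsilon_G^{max}\,d\mu_n^m$. Almost surely the supremum tends to 0, and the integral tends to $\epsilon_G^{av}(m)$ by the strong law for bounded V-statistics. $\Box$

## 4 Discussion and conclusions

For the neuron of even degree $d$, the best bound obtainable from the sizes $|H|_i^m$ is asymptotic to $(d/2m)\ln(m/d)$ as $m/d\to\infty$. This agrees with the true curve because the neuron is asymptotically the hardest class with its shell sizes. Other classes with the same sizes have no logarithmic factor, or have sudden drops at prescribed places. No order of uniformity, and no finer summary of these sizes, can tell them apart. By Proposition 9, the true-error histogram of a finite class, used in [8], cannot tell them apart either.

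Our results concern the shells of the whole class. The formalism of [10] also allows the sizes $|H_\epsilon|_i^m$ for the subclass of hypotheses with error at least $\epsilon$. These do determine the learning curve, because $|H_\epsilon|_0^m$ is itself the probability that such a hypothesis is consistent. Our examples measure what can be lost in the replacement $|H_\epsilon|_i^m\le|H|_i^m$, on which the computations for the neuron in [10] rest.

The exact lower bound (4) is proved for the tables $N_{k,q}$, including that of the monic neuron. We do not know whether $(k+1)/(m+1)$ is the lowest curve for $N_k^\pm$. The transition in Theorem 8 is a jump between two positive error levels. For $N_{k,k}$ this is unavoidable, since (4) rules out a drop to perfect generalization. It remains open whether (8) is the highest curve for $N_{k,k}$ at every finite sample size.
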